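# Componentwise Automata Learning under Arbitrary Redundancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Componentwise automata learning* builds a model of a composite system by querying its black-box components directly. Such components usually do far more than the system needs, and the known query bounds charge for all of it. We measure the cost instead by the *essential size* $n$: the total number of component states left after identifying those that are interchangeable within the system. The implementations may be arbitrarily larger, even infinite. We give an algorithm that needs at most $n$ equivalence queries on every network. It starts its experiments from *crossovers*, which combine component states taken from different runs. If the identification preserves the signals between components, it makes about $n^{a+1}$ output queries, where $a$ is the size of the largest cone of influence in the network. Conversely, $n^a/\mathrm{polylog}(n)$ queries are necessary on every architecture. Counterexamples thus scale with the sum of the essential component sizes, and experiments with their product. Under a standard cryptographic assumption, efficient learners need $n^{a-\epsilon}$ queries even when the components obey small specifications that leave only one transition unspecified.

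**Keywords:** automata learning · compositional automata learning · Moore machine · query complexity

## 1 Introduction

**Automata Learning.** An active learner identifies a state machine through *output queries* (OQs), which run an input word, and *equivalence queries* (EQs), which confirm a hypothesis or return a counterexample. Angluin's L\* [2] needs at most one EQ per state and polynomially many OQs. The two resources differ in kind. An OQ is one test, whereas an EQ is a search for an error, usually approximated by many tests with no guarantee of success.

**Componentwise Automata Learning.** The state space of a composite system is a product, and compositional learning aims to pay only for the sum of the factors [12,17,20,22]. Fujinami et al. [10] observed that a system integrator can query each component directly. They modeled the system as a *Moore machine network* and identified the obstacle specific to this setting, *component redundancies*: much of an off-the-shelf component is irrelevant to the system at hand. Their algorithm CCwL\* prunes queries by analyzing the context of each component.

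**Motivation: The Cost of Redundancies.** CCwL\* achieves substantial savings in experiments. Its guarantee [10, Thm. 4.2], however, is stated in terms of the total number $N$ of component states, redundant ones included. The underlying question, raised in [10, §5], is whether the small essence of a complex system can be extracted at a small cost. The question involves more than unreachable states.

**Example 1.1 (broker with statistics).** A message broker counts messages in a 64-bit register. The register can be read by a diagnostic command that the system never sends, or it is written to a log edge whose receiver ignores it. All $2^{64}$ values are reachable in the system, and component-level queries distinguish them. None of the distinctions matters.

**Formalization by Component Abstractions.** We group the states of each component into classes, so that replacing states by others of the same class never changes the future behavior of the system. This covers dead code, unspecified behavior and ignored outputs (Prop. 2.3). We write $n$ for the total number of classes. The learner knows neither the classes nor $n$, and nothing tells it when a query has exercised a redundant feature.

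**Contribution: Learning from Crossovers.** A component-level test cannot tell whether a difference it finds is relevant. System-level tests find only relevant differences, but the configurations that expose them may be hard to reach.

Our algorithm CrossL\* drives each component *separately* to a state seen in some run, then connects the components and tests them *together*. The resulting combination, a *crossover*, need not occur in any run. Once every class has been seen, every reachable configuration is equivalent to a crossover, including configurations that the learner does not know how to reach.

**Contributions.** Let $a$ be the largest number of components that can influence one component, itself included.

- CrossL\* needs at most $n$ EQs, and its cost does not depend on $N$ (Thm. 3.1).
- On every architecture, every learner needs $n^a/\mathrm{polylog}(n)$ queries, even with unlimited computation (Thm. 4.3).
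- Deterministic learners that query components only on inputs arising in the system can need $n^a/\mathrm{polylog}(n)$ EQs (Thm. 4.4). Leaving the context is therefore essential.
- Assuming pseudorandom functions in $\mathrm{NC}^1$, a single unspecified transition rules out learning in time polynomial in $n$ (Thm. 4.5, Cor. 4.6).

**Table 1.** Query bounds for a fixed architecture with $k$ components and fixed alphabets. Terms logarithmic in the counterexample length are omitted. Total and output abstractions are defined in Def. 2.2.

| | EQs | OQs |
|---|---|---|
| monolithic L\* | $O(n^k)$ | $O(n^{2k})$ |
| CCwL\* [10] | $O(N)$ | $O(N^2)$ |
| CrossL\*, total abstraction | $\le n$ | $O(n^{a+1})$ |
| CrossL\*, output abstraction | $\le n$ | $O(n^{2a})$ |

**Related Work.** The closest work is [10], whose learning problem we adopt. The methods in [12,17,20,22] use system-level queries only. Larrauri and Bloem [18] study conformance testing of a component under known input restrictions.

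Learners for separating automata [11,19] also seek models that need to be right only on relevant words, but their teacher marks the irrelevant ones. Error-aware learning [16] similarly relies on observable errors. Unmarked wrong answers are studied in [5], with a bound on their amount, and in [8], for halfspaces and monotone formulas.

CrossL\* uses several classical ingredients. Refining tests over a set of known states goes back to Angluin [1,2]. Discrimination trees and the analysis of counterexample prefixes are due to Kearns and Vazirani [15], and bisection of counterexamples comes from [13,24]. Combining separately discovered pieces recalls tree automata learning [25]. What is new is the use of crossovers and the resulting bound in terms of a hidden abstraction.

Cryptographic hardness is known for automata without membership queries [14], for intersections of automata with such queries [4], and for automata with only local queries [7]. Our hardness proof borrows input repetition from [23] and single-position comparisons from [3]. It allows unrestricted queries to every component.

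**Notations.** The empty word is $\varepsilon$, and $w_{[i,j)}$ consists of the characters of $w$ at positions $i,\dots,j-1$. We let $m\ge2$ bound the length of counterexamples. Logarithms are binary.

## 2 Problem Formalization by Component Abstractions

### 2.1 Moore Machine Networks

We recall the model of [10]. An *architecture* $G$ is a finite directed graph with input nodes (sources), output nodes (sinks) and $k\ge1$ *components*. We assume that each component lies on a path from an input node to an output node, and that no edge joins two such nodes directly. Each edge has a finite alphabet. The product of the alphabets of the edges leaving input nodes is the system-level input alphabet $I$, and $\ell=|I|$.

A *network* $\mathcal M$ on $G$ assigns a complete deterministic Moore machine $M_c$ to each component $c$. At each tick, $M_c$ writes characters determined by its state on its outgoing edges, reads its incoming edges, and changes state. We allow infinite state spaces, so the total number $N$ of component states may be infinite.

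The *cone* of a component $h$ consists of $h$ and all components with a path to $h$. We write $a=a(G)$ for the largest size of a cone. It is attained by some $h$ with an edge to an output node. For a pipeline, $a=k$.

**Problem 2.1 (componentwise automata learning [10]).**

**Input:** $G$, its alphabets, system-level oracles $\mathsf{OQ},\mathsf{EQ}$, and component-level oracles $\mathsf{OQ}_c,\mathsf{EQ}_c$, all for an unknown network $\mathcal M$.

**Output:** a Moore machine with the same system-level input/output behavior as $\mathcal M$.

### 2.2 Component Abstractions

A *configuration* is a tuple $\mathbf u=(u_c)_c$ of input words, one for each component. It stands for the states reached by these words. For $i\in I$, the configuration $\mathbf u\cdot i$ results from one tick of the network: each $u_c$ is extended by the character that $c$ receives. We define $\mathbf u\cdot v$ for $v\in I^*$ by iteration.

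Let $\boldsymbol\varepsilon$ be the tuple of empty words. The configurations $\boldsymbol\varepsilon\cdot w$ are *reachable*. A word is *live* for $c$ if it is the $c$-entry of a reachable configuration. A *crossover* is a configuration all of whose entries are live.

We observe a set $W$ of edges. It is either $\mathsf{out}$, the edges into output nodes, or $\mathsf{all}$, the edges leaving components. The *trace* $\mathrm{tr}(\mathbf u,v)$ lists the characters on $W$ at $\mathbf u\cdot v_{[0,j)}$ for $j=0,\dots,|v|$. We write $\mathbf u\equiv\mathbf u'$ if the two traces agree for every $v$. This implies $\mathbf u\cdot i\equiv\mathbf u'\cdot i$.

An *experiment* evaluates $\mathrm{tr}(\mathbf u,v)$ by resetting each $c$, feeding it $u_c$, and then running the components in lock-step on $v$. As with the total output queries of [10], we count it as $k$ component-level OQs. If query words must be fixed in advance, the count is unchanged for acyclic $G$ and grows by a factor of at most $|v|+1$ otherwise.

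**Definition 2.2 (abstraction).** Let $\alpha_c$ map the live words of $c$ to a finite set $A_c$ of *classes*, and put $\alpha(\mathbf u)=(\alpha_c(u_c))_c$. The family $\alpha$ is a *$W$-abstraction* if

$$\alpha(\mathbf u)=\alpha(\mathbf x)\ \Longrightarrow\ \mathbf u\equiv\mathbf x$$

for every reachable $\mathbf x$ and every crossover $\mathbf u$. Its *size* is $n=\sum_c|A_c|$. We call it a *total abstraction* if $W=\mathsf{all}$, and an *output abstraction* if $W=\mathsf{out}$.

Every total abstraction is an output abstraction. No transition structure on the classes is required.

We say that $\mathcal M$ *obeys* partial Moore machines $(P_c)_c$, called *specifications*, if two conditions hold for each $c$. First, $P_c$ is defined on every live word of $c$. Second, $M_c$ and $P_c$ have the same outputs on every word on which $P_c$ is defined. On other words $M_c$ may do anything.

**Proposition 2.3 (sources of abstractions).**

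1. If $\mathcal M$ obeys finite specifications, their states form a total abstraction. In particular, if $N$ is finite, there is one of size at most $N$.
2. Partition the states of each $M_c$ into finitely many classes. Form the nondeterministic quotient network [10, App. A], in which a class may use the output and the transitions of any member. If its system-level output after each input word is unique, the classes form an output abstraction.

*Proof.* Let $\mathbf x=\boldsymbol\varepsilon\cdot w$, and let $\mathbf u$ be a crossover with $\alpha(\mathbf u)=\alpha(\mathbf x)$.

(1) Here $\alpha_c(u)$ is the state of $P_c$ after $u$. We show by induction on $v$ that the $c$-entries of $\mathbf u\cdot v$ and $\mathbf x\cdot v$ lead to the same state of $P_c$, for every $c$. If this holds for $v$, all outputs agree, so each component receives the same next character in both runs. The corresponding transition of $P_c$ is defined, because $\mathbf x\cdot vi$ is reachable. For the last claim, take $P_c=M_c$.

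(2) The runs from $\mathbf u$ and from $\mathbf x$ on $v$ both project to continuations of a quotient run on $w$. Their system-level outputs agree by uniqueness. ∎

## 3 Our Crossover Learning Algorithm

We first describe the algorithm for the whole network and then apply it cone by cone. It has $W$ as a parameter and uses only $\mathsf{OQ}_c$ and $\mathsf{EQ}$.

**Data Structures.** The learner keeps a finite set $X_c$ of live words for each component. Thus $X=\prod_cX_c$ is a set of crossovers.

It also keeps a discrimination tree. Each inner node carries a *test* $v\in I^*$ and has one child for each possible value of $\mathrm{tr}(\cdot,v)$; only visited children are stored. Following the test results takes any configuration $\mathbf u$ to a leaf, denoted by $\mathrm{leaf}(\mathbf u)$. Equivalent configurations have the same leaf. A leaf is *occupied* if some member of $X$ reaches it.

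**Algorithm 1.** CrossL\*

```
1  X_c ← {ε} for every c;  start with a tree whose only test is ε
2  loop
3     while some u, u' ∈ X and i ∈ I have
             leaf(u) = leaf(u') and leaf(u·i) ≠ leaf(u'·i)
4        v ← the test at which the paths of u·i and u'·i separate
5        turn leaf(u) into an inner node with test i·v
6     H ← the current hypothesis
7     if EQ(H) = yes then return H
8     x ← AnalyzeCex(H, w), where w is the counterexample
9     X_c ← X_c ∪ {x_c} for every c
```

Line 5 separates $\mathbf u$ from $\mathbf u'$, so it increases the number of occupied leaves. Hence the inner loop terminates, and the tree never has more than $|X|$ inner nodes.

**Hypotheses.** The states of $H$ are the occupied leaves, and the initial state is $\mathrm{leaf}(\boldsymbol\varepsilon)$. The root test determines the output of each state. For $\mathbf u\in X$ we put

$$\delta_H(\mathrm{leaf}(\mathbf u),i)=\mathrm{leaf}(\mathbf u\cdot i)$$

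if the latter leaf is occupied. Otherwise the transition goes to the initial state. The exit condition of Line 3 makes this well defined.

We deliberately do not close $X$ under transitions. Successors of crossovers may exhibit unboundedly many irrelevant behaviors.

**On AnalyzeCex.** Let $\mathbf x^j=\boldsymbol\varepsilon\cdot w_{[0,j)}$, and let $q^j$ be the state of $H$ after $w_{[0,j)}$. We have $\mathrm{leaf}(\mathbf x^0)=q^0$. One experiment finds an index $t$ at which the output of $H$ is wrong, so that $\mathrm{leaf}(\mathbf x^t)\ne q^t$. Bisection then finds $j<t$ with

$$\mathrm{leaf}(\mathbf x^j)=q^j\quad\text{and}\quad\mathrm{leaf}(\mathbf x^{j+1})\ne q^{j+1}.\tag{1}$$

The procedure returns $\mathbf x^{j+1}$ if its leaf is unoccupied, and $\mathbf x^j$ otherwise.

**Query Complexities.** The following is our main result.

**Theorem 3.1 (OQ and EQ complexities of CrossL\*).** *Let $\mathcal M$ be a network on $G$ with a $W$-abstraction of size $n$. Applied cone by cone, CrossL\* learns $\mathcal M$ with at most $n-k+1$ equivalence queries. The number of output queries is*

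$$O(\ell n^{a+1}+n^2\log m)\ \text{ if }W=\mathsf{all},\qquad O(\ell n^{2a}+n^{a+1}\log m)\ \text{ if }W=\mathsf{out}.$$

*The running time is polynomial in $n,\ell,m$ and the bit length of characters. The constants and the polynomial depend only on $G$.*

For the proof, fix such an abstraction $\alpha$. A reachable configuration $\mathbf x$ is *covered* if $\alpha_c(x_c)\in\alpha_c(X_c)$ for every $c$.

**Lemma 3.2 (progress).** *The configuration returned by AnalyzeCex is not covered.*

*Proof.* Suppose that $\mathbf x$ is covered. Since $X$ is a product, it contains a crossover $\mathbf u$ with $\alpha(\mathbf u)=\alpha(\mathbf x)$. Then $\mathbf u\equiv\mathbf x$, and so

$$\mathrm{leaf}(\mathbf u)=\mathrm{leaf}(\mathbf x),\qquad \mathrm{leaf}(\mathbf u\cdot i)=\mathrm{leaf}(\mathbf x\cdot i)\quad(i\in I).\tag{2}$$

In particular, a covered configuration has an occupied leaf. This settles the case in which $\mathbf x^{j+1}$ is returned.

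In the other case $\mathrm{leaf}(\mathbf x^{j+1})$ is occupied. Let $i$ be the character of $w$ at position $j$. If $\mathbf x^j$ were covered, (2) would give

$$q^{j+1}=\delta_H(\mathrm{leaf}(\mathbf u),i)=\mathrm{leaf}(\mathbf u\cdot i)=\mathrm{leaf}(\mathbf x^{j+1}),$$

contrary to (1). ∎

**Lemma 3.3 (shallow trees).** *If $W=\mathsf{all}$, every path of the tree contains at most $\sum_c|X_c|$ tests.*

*Proof.* A test $v$ and a trace $\theta$ prescribe the characters on all edges. We have $\mathrm{tr}(\mathbf u,v)=\theta$ exactly when each $M_c$, started after $u_c$ and given its prescribed inputs, emits its prescribed outputs. One direction is immediate, and the other follows by induction on ticks.

This is a conjunction of conditions on the individual entries $u_c$. Therefore the members of $X$ that reach a node form a product $\prod_cY_c$ with $Y_c\subseteq X_c$.

Every inner node other than the root separates two members of $X$. Along a path, the products at these nodes thus have at least two elements and shrink strictly. So $\sum_c|Y_c|$ decreases strictly within the range from $k+1$ to $\sum_c|X_c|$. Including the root, there are at most $\sum_c|X_c|-k+1$ tests. ∎

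*Proof of Theorem 3.1.* First consider Algorithm 1 as written. The quantity $\sum_c|\alpha_c(X_c)|$ starts at $k$ and never exceeds $n$. By Lemma 3.2, each counterexample increases it. There are therefore at most $n-k$ counterexamples, and the final sets satisfy $|X_c|\le n$ and $|X|\le n^k$.

Let $d$ be the final depth of the tree. We always have $d\le n^k$, and Lemma 3.3 gives $d\le kn$ when $W=\mathsf{all}$. With cached results, each configuration in $X\cup X\cdot I$ undergoes at most $d$ experiments in total. Each counterexample adds at most $1+d\lceil\log m\rceil$. The number of experiments is thus

$$O\bigl(d\,(\ell n^k+n\log m)\bigr).\tag{3}$$

Words in $X_c$ have length at most $m$ and tests have length at most $n^k$, which gives the time bound.

It remains to replace $k$ by $a$. A cone is closed under predecessors, so it is a network in its own right, observed on the edges of $W$ that leave its components. The restriction of $\alpha$ is an abstraction of this network. Indeed, a crossover of the cone that matches $\alpha(\mathbf x)$ can be extended by the entries of $\mathbf x$ outside the cone, and Def. 2.2 then applies.

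For each component $h$ with an edge to an output node, keep a separate tree and hypothesis $H_h$ for its cone. The sets $X_c$ are shared by all cones. Submit the parallel product of the hypotheses, with $H_h$ supplying the system-level outputs of $h$.

A counterexample refutes some $H_h$. Analyze it with that tree, and add the entries of the selected configuration of the whole network to the sets $X_c$. The same quantity increases, so there are still at most $n-k$ counterexamples. For each tree, (3) and the bounds on $d$ hold with $a$ in place of $k$. ∎

Lemma 3.2 also yields guarantees that need no equivalence oracle.

**Corollary 3.4 (learning from given runs).** *Initialize each $X_c$ with all live words occurring in the runs of $t\ge1$ given input words. Let $H$ be the first hypothesis.*

1. *If the runs visit every class of every component, in whatever combinations, then $H$ is correct.*
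2. *If the words are drawn independently from any distribution, then $H$ errs on a further word from that distribution with probability at most $n/(t+1)$, taken over all $t+1$ draws.*

*Proof.* By Lemma 3.2, $H$ can err on a word only if its run visits a class that the given runs missed. This proves (1). Among $t+1$ words, at most $n$ visit a class that no other word visits. By symmetry, the last word is one of them with probability at most $n/(t+1)$. ∎

## 4 Lower Bounds

Already for a single machine, polynomially many OQs cannot bring the number of EQs below $\Omega(n/\log n)$ [9]. We now show that the exponent $a$ is necessary as well.

Fix an architecture $G$ and give every edge the alphabet $\{0,1\}$. Choose a component $h$ with an edge to an output node and with a cone $U$ of size $a$. The learner is given descriptions of all other components in place of their oracles. It may use $\mathsf{OQ},\mathsf{EQ},\mathsf{OQ}_h$ and $\mathsf{EQ}_h$.

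A learner may be randomized, and must be correct with probability at least $2/3$ against every teacher. It *needs more than $q$ queries* on a class of networks if, for some network in the class and some teacher, it exceeds $q$ queries with probability at least $1/2$.

### 4.1 Replay Networks

We let the components of $U$ jointly store a string that is too long for any one of them, and replay it to $h$.

**Lemma 4.1 (replay).** *Let $b,r\ge1$, $L=ab$ and $f\colon\{0,1\}^{rL}\to\{0,1\}$. Put $t_0=L+2a$ and $t_1=t_0+rL$. There is a network $\mathcal N(f)$ on $G$ with the following properties.*

1. *Each component has a public state, which records the tick up to $t_1$ and takes $O(2^brL)$ values. Component $h$ also has a private state. The public states determine all outputs except the answer in (3). They evolve independently of $f$ and of the private state.*
2. *During ticks $t_0,\dots,t_1-1$, the public states ignore the system-level input, and $h$ passes a word $z\in\{0,1\}^{rL}$ bit by bit from its public part to its private part. In every run of the network, $z=\sigma^r$ for some $\sigma\in\{0,1\}^L$.*
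3. *At tick $t_1$, $h$ enters a waiting state that holds only $f(z)$ and has output $0$. After it next reads the all-zero character, it emits the answer $f(z)$ forever.*
4. *For each $\sigma$ there is an efficiently computable input word $w_\sigma$ of length $t_1+1$ whose run ends with the answer $f(\sigma^r)$.*

*Proof.* Components outside $U$ constantly emit $0$. Assign $b$ of the positions $0,\dots,L-1$ to each component of $U$, their *owner*.

Choose a forest of paths from the system-level input edges to all components of $U$. Such paths visit only components of $U$. Let $d_c<a$ be the number of components preceding $c$ on its path. Also choose a spanning tree of $U$ directed toward $h$, and let $e_c<a$ be the distance from $c$ to $h$ in it. Each component emits the same bit on all its outgoing edges, namely $0$ unless specified below.

*Loading.* For $0\le p<L$, component $c$ reads its forest edge at tick $p+d_c$. It stores the bit if it owns $p$, and in any case emits it at the next tick. The stored bits form $\sigma$. Loading ends by tick $L+a-1$.

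*Replay.* For $0\le\tau<rL$, component $c$ computes a bit at tick $t_0+\tau-e_c$, which is after loading has ended. This is the stored bit at position $\tau\bmod L$ if $c$ owns that position, and otherwise the disjunction of the current outputs of its tree children. If $c\ne h$, it emits the bit at the next tick, exactly when its parent needs it. If $c=h$, the bit is $z_\tau$.

By induction on the tree, $c$ computes the bit of $\sigma$ at position $\tau\bmod L$ if the owner is in its subtree, and $0$ otherwise. Hence $z=\sigma^r$. A public state consists of the tick, the $b$ stored bits and the bit being emitted. The private part is any machine that computes $f(z)$.

Finally, let $w_\sigma$ carry $\sigma$ followed by zeros on every system-level input edge. At tick $t_1$ all edges carry $0$, so $h$ answers. ∎

An output query to $h$ or to the system can be answered with at most one evaluation of $f$.

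We use the following *sampling teacher*. Given a hypothesis, it draws $2L$ independent uniform strings $\sigma$ and checks the answers on the words $w_\sigma$. For $\mathsf{EQ}_h$ it uses the corresponding input words of $h$. It returns the first word with a wrong answer. If there is none, the hypothesis *survives*, and the teacher gives any truthful reply. In the analysis we also apply this check to the learner's output. A correct hypothesis always survives.

Put $q=\lfloor 2^L/(8L)\rfloor-1$. Let $\mathcal E$ be the event that a hypothesis survives, either within the first $q$ queries or as the output after at most $q$ queries.

**Lemma 4.2 (random answers).** *Let $L\ge7$, and let $\rho\colon\{0,1\}^L\to\{0,1\}$ be uniformly random. Suppose that $f(\sigma^r)=\rho(\sigma)$, and that a fixed procedure computes each value of $f$ by inspecting at most three values of $\rho$. Then $\Pr[\mathcal E]\le(25/32)^L$.*

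*Proof.* Stop the interaction at the first survival. Until then, each query inspects at most $2L$ values of $\rho$, so at most $2L(q+1)\le2^L/4$ are inspected in total.

A newly drawn $\sigma$ is therefore uninspected with probability at least $3/4$. In that case $\rho(\sigma)$ is a fair bit independent of the hypothesis. Each check is thus passed with conditional probability at most $5/8$. A union bound gives $\Pr[\mathcal E]\le(q+1)(5/8)^{2L}\le(25/32)^L$. ∎

Whenever $\Pr[\mathcal E]\le1/6$, averaging fixes a network and the teacher's coins so that the learner needs more than $q$ queries.

### 4.2 Unconditional Lower Bounds

**Theorem 4.3 (the product is necessary).** *On every architecture $G$, every learner needs $\Omega(n^a/\log^{a+1}n)$ queries on finite networks with a total abstraction of size at most $n$. This holds regardless of its running time and of the form of its hypotheses.*

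*Proof.* Take $r=3$ and

$$f(y_1y_2y_3)=\mathrm{majority}\bigl(\rho(y_1),\rho(y_2),\rho(y_3)\bigr),\qquad y_j\in\{0,1\}^L.$$

The private state of $h$ stores the part of $z$ read so far. Lemma 4.2 applies. We show that $\mathcal N(f)$ has a small total abstraction for every $\rho$.

For $c\ne h$, let $\alpha_c$ give the state of $c$. Before tick $t_1$, let $\alpha_h$ give the public state of $h$, together with $\rho(y_1)$ once $y_1$ has been read. From tick $t_1$ on, let it give the state of $h$. The size is $O(b2^b)$.

Let $\mathbf x$ be reachable, and let $\mathbf u$ be a crossover with $\alpha(\mathbf u)=\alpha(\mathbf x)$. If tick $t_1$ has been reached, their states coincide. Otherwise their public states coincide, so on any continuation the two runs can differ only in the answer.

Suppose that $\tau$ bits of $z$ have been read, and that the run from $\mathbf x$ completes $z$ to $\sigma^3$. Since $u_h$ is live, its private state holds a prefix of some $\sigma'^3$. The run from $\mathbf u$ therefore produces

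$$z=(\sigma'^3)_{[0,\tau)}\,(\sigma^3)_{[\tau,3L)}.$$

If $\tau<L$, the last two blocks equal $\sigma$. If $\tau\ge L$, equality of the classes gives $\rho(\sigma')=\rho(\sigma)$, and at least two blocks belong to $\{\sigma,\sigma'\}$. In both cases $f(z)=\rho(\sigma)$. Hence $\mathbf u\equiv\mathbf x$.

Choose $b$ as large as the size bound $n$ permits. Then $2^b=\Theta(n/\log n)$ and $q=\Omega(n^a/\log^{a+1}n)$. ∎

A variant shows that crossovers, or other queries outside the context, cannot be avoided. Call a learner *contextual* if it uses only system-level EQs and submits only live words to $\mathsf{OQ}_h$.

**Theorem 4.4 (contextual learners).** *Suppose that $h$ also has a system-level input edge. A deterministic contextual learner that makes polynomially many queries in $n$ and $m$ needs $\Omega(n^a/\log^{3a}n)$ equivalence queries on finite networks with a total abstraction of size at most $n$.*

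*Proof.* Let $t=L^2$ and $r=3t$. Give each $\sigma$ a password $\pi(\sigma)\in\{0,1\}^t$, and modify the private part of $h$ as follows. In stage $j=1,\dots,t$, it reads three blocks $y_1,y_2,y_3$. At the last tick of the stage it also reads a bit $p_j$ from its system-level input edge, and compares it with the majority of $\pi_j(y_1),\pi_j(y_2),\pi_j(y_3)$. The answer is $1$ exactly when all $t$ comparisons succeed.

Let $\alpha_h$ record the public state, whether all comparisons so far succeeded, and $\pi_j(y_1)$ once the first block of the current stage has been read. The preceding argument, applied to the current stage, shows that this gives a total abstraction. Its size is $O(b^32^b)$.

A contextual OQ reveals at most whether $p=\pi(\sigma)$ for one pair $(\sigma,p)$. An adversary keeps the passwords open as long as possible. It answers $0$ to each attempt on an open password and excludes the attempted value.

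On an EQ, it picks an open $\sigma$ and a value $p$ not yet excluded. If the hypothesis answers $0$ on the word for $(\sigma,p)$, the adversary fixes $\pi(\sigma)=p$. Otherwise it excludes $p$. Either way, this word is a counterexample, of length $t_1+1$.

Each query excludes at most one value, and each EQ fixes at most one password. After fewer than $2^t-1$ queries, of which fewer than $2^L$ are EQs, some password still has two possible values, so the learner cannot stop. Since $2^t$ is superpolynomial in $n$, it needs $2^L=\Omega(n^a/\log^{3a}n)$ EQs. ∎

CrossL\* learns these same networks with at most $n$ EQs.

### 4.3 One Unspecified Transition

One might hope to do better for the abstractions that come from specifications. Completing the specifications gives an equivalent network with $n$ states. For fixed $G$ and alphabets there are only $2^{O(n\log n)}$ such networks, so voting among the remaining candidates needs $O(n\log n)$ EQs, given unlimited time. We show that efficient learners cannot exploit this.

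**Assumption.** There is a polynomial-time computable family $F_\kappa\colon\{0,1\}^\lambda\to\{0,1\}$ that is pseudorandom against probabilistic polynomial-time oracle algorithms, and each $F_\kappa$ has a branching program with at most $S=\lambda^{O(1)}$ nodes.

This holds if pseudorandom functions exist in $\mathrm{NC}^1$ [6], and hence under the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers [21].

A learner is *efficient* if its hypotheses can be evaluated in polynomial time and its running time is at every moment polynomial in $N$ and in the longest counterexample so far. Query bounds involving $m$ are read in the same way. Note that we allow time polynomial in the size of the *implementations*.

**Theorem 4.5 (hardness with specifications).** *Under the assumption, fix any architecture $G$ and any $\epsilon>0$. For infinitely many $n$, every efficient learner needs more than $n^{a-\epsilon}$ queries on networks that obey specifications with at most $n$ states and exactly one undefined transition in total.*

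*Proof.* Let $b=\lceil D\log\lambda\rceil$, with a constant $D\ge1$ chosen below. For large $\lambda$ we have $L=ab\le\lambda$. Restrict $F_\kappa$ to $L$ bits by fixing the others to $0$. Put $K=\lambda L$ and $r=KS$, and regard $z$ as $K$ *groups*, each consisting of $S$ blocks of $L$ bits.

The *value* of a group is obtained by running the branching program and reading the variable for step $j$ from block $j$. A group is *clean* if all its blocks are equal. The clean group $\sigma^S$ has value $F_\kappa(\sigma)$.

Choose a random key $\kappa$ and independent uniform positions $p_1,\dots,p_K<L$. Call $z$ *legal* if

- in each group $g$, all blocks have the same bit at position $p_g$, and
- all groups have the same value.

Let $f_0(z)=F_\kappa(\sigma)$, where $\sigma^S$ is the first clean group of $z$, and let $f_0(z)=0$ if there is none. Define $f(z)$ as the common value of the groups if $z$ is legal, and as $f_0(z)$ otherwise. Our network is $\mathcal N(f)$.

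*The specifications.* Each component other than $h$ is its own specification. Besides the public state, $P_h$ stores a node of the branching program and a constant number of bits, which suffice to decide legality and compute the common value. It ends in one of three waiting states: $0$, $1$ or *illegal*. The transition from *illegal* on the all-zero character is the only undefined one.

Every $\sigma^r$ is legal, so $\mathcal N(f)$ obeys these specifications. They have $O(2^brLS)$ states. For large $\lambda$ this is at most $n=\lambda^{D+\gamma}$, where the constant $\gamma$ depends only on the pseudorandom family. To compute $f_0$ as well, the implementation stores the first block of the current group and a constant number of further bits. Thus $N=O(2^Ln)$, which is polynomial in $\lambda$.

*The reduction.* Until a hypothesis survives, all counterexamples have length $t_1+1$. We can therefore decide $\mathcal E$ by simulating the learner and the sampling teacher for polynomially many steps. The simulation needs only oracle access to $f$. We keep this time limit and change the oracle twice.

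First replace $f$ by $f_0$. The two functions differ only on legal words with no clean group. Under $f_0$, the queries are independent of $p_1,\dots,p_K$. A group that is not clean has a position at which its blocks differ, and $p_g$ hits it with probability at least $1/L$. So a queried word without a clean group is legal with probability at most

$$(1-1/L)^K\le e^{-\lambda}.$$

The two simulations coincide until such a legal word is queried. Hence $\Pr[\mathcal E]$ changes negligibly.

Next, in $f_0$, replace $F_\kappa$ by a uniformly random function $\rho$. Each evaluation of $f_0$ needs at most one call to $F_\kappa$. By pseudorandomness, $\Pr[\mathcal E]$ again changes negligibly.

Lemma 4.2 now applies. It follows that $\Pr[\mathcal E]=o(1)$ for the original network, so the learner needs more than $q\ge\lambda^{aD-1}$ queries for all large $\lambda$. Choose $D$ with $aD-1\ge(a-\epsilon)(D+\gamma)$. ∎

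**Corollary 4.6 (redundancies must be paid for).** *Under the assumption, for no constants $C$ and $0<\epsilon\le1$ does an efficient learner handle all pipelines with at most $(nm)^CN^{1-\epsilon}$ queries, where $n$ is the size of specifications with one undefined transition. In particular, no learner runs in time polynomial in $n$ and $m$.*

*Proof.* Use the construction above with $D=1$ on a pipeline of length $a$. We have $m\le n=\lambda^{1+\gamma}$ and $N=O(\lambda^an)$. The claimed bound is thus $O(\lambda^{(2C+1)(1+\gamma)+a(1-\epsilon)})$. For a sufficiently large constant $a$, this is less than $q\ge\lambda^{a-1}$. ∎

**Remark 4.7.** The proof also applies to $h$ alone. Before a survival, the teacher returns only words on which $P_h$ is defined, and any hypothesis that agrees with $P_h$ survives. Under the assumption, the polynomial guarantee of L\* therefore fails for specifications with one missing transition, if the black box may behave arbitrarily after it.

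## 5 Conclusions and Future Work

We bounded the cost of componentwise learning in terms of what the system needs from its components. Redundancies can be removed entirely from the count of counterexamples: their number is at most the sum of the essential component sizes. The number of experiments can also be made independent of the implementations, but its exponent is then dictated by the largest cone of influence. For total abstractions, the upper and lower bounds differ by a factor of $n\,\mathrm{polylog}(n)$ on every architecture, apart from the term for long counterexamples.

This factor remains open, as does the exact exponent for output abstractions, which lies between $a$ and $2a$. CrossL\* returns a single Moore machine, as Problem 2.1 allows; we have not addressed the recovery of small models of the individual components. We have not implemented the algorithm. A natural next step is to use sampled crossovers as tests within existing learners.
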